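# Exact computation of the least trimmed squares line in o(n²) time for polynomially bounded integer data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fastest known exact algorithm for the least trimmed squares estimate in simple linear regression with intercept takes $O(n^2)$ time. We improve this bound when the observations are integers of magnitude $n^{O(1)}$ and the machine is a word RAM with words of $\Theta(\log n)$ bits. For every trimming constant $h$, our algorithm finds an exact estimate in $O\big(n(n-h+\log^3 n)(\log\log n)^8/\log n\big)$ time, which is $o(n^2)$, with $O(n)$ storage. It is deterministic and needs no general position assumption. The problem is first divided into subproblems with nearly $\log n$ observations each. The best subsample of a subproblem is then identified without fitting the others: the comparisons between the least squares fits are predicted from a few of them, and the predictions are certified by sums of squares that are evaluated modulo small primes.

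**Keywords:** Dual plot; Exact algorithm; Least trimmed squares estimator; Modular arithmetic; Simple linear regression; Word RAM

## 1. Introduction

Consider $n$ observations from the model

$$y_i=\alpha+\beta x_i+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

with residuals $r_i(\alpha,\beta)=y_i-\alpha-\beta x_i$. For a trimming constant $1\le h\le n$, a least trimmed squares (LTS) estimate is a minimizer of

$$D(\alpha,\beta)=\min_{|S|=h}\ \sum_{i\in S}r_i(\alpha,\beta)^2, \tag{1.2}$$

where $S\subseteq\{1,\dots,n\}$. The estimator is due to Rousseeuw (1984). Its breakdown point is largest when $h$ is close to $n/2$.

Hössjer (1995) showed that only $O(n^2)$ subsamples $S$ need to be examined, and computed the estimate exactly in $O(n^2\log n)$ time with $O(n)$ storage. Li (2005) treated the problem with constraints. Mount et al. (2014) reduced the time to $O(n^2)$ by a topological sweep, and to our knowledge this has remained the best bound. Exact methods for multiple regression were given by Agulló (2001), Klouda (2015) and, for a penalized version, Meng et al. (2026). The methods of Rousseeuw and Van Driessen (2006) and Mount et al. (2016) are heuristic or approximate.

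The minimum of (1.2) is zero precisely when $h$ observations lie on a nonvertical line, so exact LTS is at least as hard as detecting $h$ collinear points. The related 3SUM problem was recently solved in $O(n^{2-\epsilon})$ time (Alman and Vassilevska Williams, 2026). No such bound is known for four collinear points, even with polynomially bounded integer coordinates (Dutta et al., 2026).

We work in the usual model for integer inputs, the *word RAM*. Words have $\Theta(\log n)$ bits, and arithmetic operations, shifts, bitwise operations and memory accesses take unit time. Decimal data with $O(\log n)$ digits in fixed point notation are included by rescaling. On this machine the algorithms of Hössjer and of Mount et al. have the running times quoted above. Our result is the following.

**Theorem 1.** *Fix $c\ge1$. Let the $x_i$ and $y_i$ be integers of absolute value at most $n^c$, and let $1\le h\le n$. On a word RAM with words of $\Theta(\log n)$ bits, an exact LTS estimate for the model* (1.1) *can be computed deterministically in time*

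$$O\!\left(n\,(n-h+\log^3 n)\,\frac{(\log\log n)^8}{\log n}\right) \tag{1.3}$$

*with $O(n)$ words of storage. These bounds include the construction of all tables.*

Thus the time is $O(n^2(\log\log n)^8/\log n)$ for every $h$, including $h\approx n/2$. A dependence on $n(n-h)$ is to be expected from known algorithms for the outer levels of a line arrangement (Everett et al., 1996). The main point of (1.3) is the division by almost $\log n$. There may be of the order of $n^2$ candidate subsamples, so we cannot spend even constant time on each.

Several of our tools are borrowed. Precomputed decision trees for small subproblems go back to Fredman (1976). Chan and Zheng (2022) combine them with guessing and verifying, and Kane et al. (2019) infer the signs of many linear forms from a sample. Evaluation of polynomials by tables modulo small primes is due to Kedlaya and Umans (2011). Logarithmic savings for 3SUM and some of its geometric relatives were obtained by Baran et al. (2008) and Chan (2020), using additive or product structure in the tests. Our comparisons are nonlinear inequalities that may involve every observation of a subproblem. We handle them by Proposition 6, which determines the signs of polylogarithmically many polynomials of bounded degree, in nearly $\log n$ integer variables, in time nearly linear in the number of variables.

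Section 2 describes the candidate subsamples. Section 3 divides them among small subproblems, and Section 4 treats the signs of polynomials. The algorithm is assembled in Section 5, and Section 6 discusses its limitations.

Throughout, $L=\lceil\log_2 n\rceil$ and $\ell=\lceil\log_2L\rceil$. We assume that $n$ exceeds a constant depending on $c$, since smaller samples can be treated by enumeration. Arithmetic on integers of $O(L)$ bits takes constant time.

## 2. Dual plots and minimizing h-samples

### 2.1. Least squares fits of subsamples

For a set $S$ of observations, let $\mu(S)=(S_x,S_y,S_{xx},S_{xy},S_{yy})$ consist of the sums over $S$ of $x_i$, $y_i$, $x_i^2$, $x_iy_i$ and $y_i^2$. When $|S|=h$, put

$$V_x=hS_{xx}-S_x^2,\qquad V_{xy}=hS_{xy}-S_xS_y,\qquad V_y=hS_{yy}-S_y^2 .$$

A least squares (LS) slope of $S$ and the residual sum of squares are given by

$$\big(\hat\beta,\ h\,\mathrm{RSS}(S)\big)=\begin{cases}\big(V_{xy}/V_x,\ (V_xV_y-V_{xy}^2)/V_x\big),&V_x>0,\\[2pt](0,\ V_y),&V_x=0,\end{cases} \tag{2.1}$$

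and the intercept is $\hat\alpha=(S_y-\hat\beta S_x)/h$.

We call $S$ a *minimizing $h$-sample* if it minimizes RSS among the sets of size $h$. By (1.2), $\min D=\min_S\mathrm{RSS}(S)$, and the LS fit of a minimizing $h$-sample is an LTS estimate.

### 2.2. A perturbed dual plot

We remove degeneracies by a perturbation of the kind used by Emiris and Canny (1995). Put $U=\lceil n^c\rceil$, $K=3n^4U^2$ and

$$X_i=Kx_i+i,\qquad Y_i=Ky_i+i^2,\qquad \lambda_i(\beta)=Y_i-\beta X_i .$$

We identify observation $i$ with the line $\lambda_i$. The perturbed values serve only to order the observations. The quantities $\mu$ and RSS always refer to the original data.

The $X_i$ are distinct modulo $K$, so no two lines are parallel. For distinct $i,j,k$, the determinant with rows $(1,X_i,Y_i)$, $(1,X_j,Y_j)$, $(1,X_k,Y_k)$ is congruent to $(j-i)(k-i)(k-j)$ modulo $K$, and is therefore nonzero. Hence no three lines are concurrent.

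Let $C$ be a set of $m$ of these lines. Its *order at $\beta$* is the order from bottom to top immediately to the right of $\beta$. The order at $-\infty$ is the order to the left of all intersections. Let $F_j(\beta)$ be the set of the first $j$ lines, with $F_j=\emptyset$ for $j\le0$ and $F_j=C$ for $j\ge m$.

At each intersection, two lines of ranks $j$ and $j+1$ change places. We call $j$ the *position* of the intersection. We need the following bound (cf. Alon and Győri, 1986).

**Proposition 1.** *For every positive integer $z$, at most $mz$ intersections have position at most $z$, and at most $mz$ have position at least $m-z$.*

**Proof.** Assign each intersection of position at most $z$ to the line that moves up. A line stays above every line that it has overtaken. After it has moved up $z$ times, its rank therefore remains greater than $z$, and nothing more is assigned to it. The second statement is symmetric. □

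### 2.3. Minimizing h-samples

**Definition.** A *window* of $C$ of size $u$ is a set $F_{s+u}(\beta)\setminus F_s(\beta)$ with $0\le s\le m-u$ and $-\infty\le\beta<\infty$.

If $W$ is a window of $C$ and $E\subseteq C$, then $W\cap E$ is a window of $E$. The next statement is Proposition 2 of Hössjer (1995), adapted to the perturbed plot.

**Proposition 2.** *Some window of $\{1,\dots,n\}$ is a minimizing $h$-sample.*

**Proof.** Let $(\hat\alpha,\hat\beta)$ be the fit (2.1) of a minimizing $h$-sample. We have $0\le V_x,V_y\le n^2U^2$ and $V_{xy}^2\le V_xV_y$. Hence $\hat\beta=p/p'$ for integers with $|p|\le n^2U^2$ and $1\le p'\le n^2U^2$.

If $r_i(\hat\alpha,\hat\beta)<r_j(\hat\alpha,\hat\beta)$, the two residuals differ by at least $1/p'$, and

$$p'\big(\lambda_j(\hat\beta)-\lambda_i(\hat\beta)\big)\ge K-p'n^2-|p|n>0 .$$

The residuals are thus nondecreasing along the order at $\hat\beta$. In a nondecreasing sequence, $h$ terms of smallest absolute value can be chosen consecutively. They form a window $W$ with $\mathrm{RSS}(W)\le D(\hat\alpha,\hat\beta)=\min D$. □

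## 3. Division into subproblems

A pair $(I,E)$ of disjoint sets *covers* $W$ if $I\subseteq W\subseteq I\cup E$. The observations in $I$ are retained, and those in $E$ are undecided. To *report* a pair is to output a list of $E$ together with $|I|$ and $\mu(I)$.

**Proposition 3.** *Let $C$ consist of $m$ lines, let $0\le u\le m$ and $q\ge1$ be integers, and put*

$$\Lambda=1+m(m-u+q)/q^2 .$$

*One can report, one at a time, $O(\Lambda)$ pairs $(I,E)$ of subsets of $C$ with $|E|\le26q$, such that every window of $C$ of size $u$ is covered. The time is $O(\Lambda q\log^2(m+2))$ and the storage is $O(m+1)$.*

These pairs play the role of the cells of a cutting (Chazelle, 1993). To keep the storage linear, we generate them by a coarse version of the sweep of Edelsbrunner and Welzl (1986).

### 3.1. The sweep

If $m\le26q$, report $(\emptyset,C)$. Otherwise treat separately each multiple $t$ of $q$ with $0\le t\le m-u$. Define four *cuts*

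$$b_1=t-2q,\qquad b_2=t+3q,\qquad b_3=t+u-2q,\qquad b_4=t+u+3q .$$

Starting with $\beta_0=-\infty$, repeat the following *phase*.

1. Do the following independently for each cut $b$. Colour the lines of $F_b(\beta_0)$ red and the others blue, with no line marked. Find a leftmost intersection, strictly to the right of $\beta_0$, of an unmarked red line and an unmarked blue line, and mark these two lines. Continue until $2q$ pairs have been marked, and let $\gamma_b$ be the abscissa of the last intersection found. If the intersections run out earlier, put $\gamma_b=\infty$.

2. With all sets $F_b$ taken at $\beta_0$, report
$$E=\{\text{lines marked for some cut}\}\cup(F_{b_2}\setminus F_{b_1})\cup(F_{b_4}\setminus F_{b_3}),\qquad I=(F_{b_3}\setminus F_{b_2})\setminus E .$$

3. Let $\beta_1$ be the smallest of the four numbers $\gamma_b$. If $\beta_1=\infty$, this value of $t$ is finished. Otherwise begin a new phase at $\beta_1$.

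### 3.2. Proof of Proposition 3

*Covering.* Each cut marks at most $4q$ lines, so $|E|\le16q+10q=26q$. The greedy choice in Step 1 gives, for each cut $b$,

$$\text{every unmarked red line precedes every unmarked blue line when }\beta_0\le\beta<\gamma_b. \tag{3.1}$$

For such $\beta$, an unmarked red line has rank at most $b+2q$, and an unmarked blue line has rank greater than $b-2q$.

Let $W=F_{s+u}(\beta)\setminus F_s(\beta)$. Choose $t$ with $t\le s<t+q$, and the phase with $\beta_0\le\beta<\beta_1$. A line outside $E$ is of one of three kinds.

- It belongs to $F_{b_1}(\beta_0)$. Its rank at $\beta$ is at most $t\le s$, so it is not in $W$.
- It does not belong to $F_{b_4}(\beta_0)$. Its rank exceeds $t+u+q>s+u$, so it is not in $W$.
- It belongs to $I$. Its rank exceeds $t+q>s$ and is at most $t+u\le s+u$, so it is in $W$.

Hence $(I,E)$ covers $W$.

*Number of phases.* For each $t$, one phase has $\beta_1=\infty$. This accounts for $O(\Lambda)$ phases. In any other phase some cut $b$ has $\gamma_b=\beta_1$, and its $2q$ marked pairs all intersect in $(\beta_0,\beta_1]$.

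Let $b\le j<b+q$. The set $F_j(\beta_0)$ contains all the red lines and fewer than $q$ blue ones. More than $q$ marked pairs therefore have their red line inside this set and their blue line outside. Each such pair is reversed in the order at $\beta_1$, so one of its lines has entered or left $F_j$.

Only intersections of position $j$ change $F_j$, and each affects two lines. Thus at least $q/2$ of them occur in $(\beta_0,\beta_1]$. Summing over $j$, we charge at least $q^2/2$ intersections to the phase.

An intersection is charged at most four times. Indeed, once the index of the cut is specified, the position determines $t$ and the abscissa determines the phase. With $z=m-u+4q$, every charged position is at most $z$ or at least $m-z$. By Proposition 1 there are at most $16mz/q^2=O(\Lambda)$ such phases.

*Time and storage.* Overmars and van Leeuwen (1981) maintain the upper or lower envelope of at most $m$ lines in a balanced search tree, with $O(\log^2m)$ time per insertion or deletion and $O(m)$ storage. For each cut we keep the upper envelope of the unmarked red lines and the lower envelope of the unmarked blue lines. We also keep the colours and $\mu(F_b(\beta_0))$. Initialization takes $O(m\log^2m)$ time for each $t$, hence $O(\Lambda q\log^2m)$ in all.

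Suppose that both colours have unmarked lines. The blue envelope minus the red envelope is concave, and it is positive immediately to the right of $\beta_0$. Step 1 asks for its next zero. A value $\beta>\beta_0$ lies to the left of this zero exactly when the difference is positive at $\beta$, which is tested in $O(\log m)$ time. Binary searches among the breakpoints of the two envelopes therefore find the zero, or show that none exists, in $O(\log^2m)$ time.

In Step 2, the set $F_{b_2}\setminus F_{b_1}$ consists of the last few red lines of the cut $b_2$, at most $5q$ of them. We list it before marking, by repeatedly finding and deleting the last red line, and then reinsert these lines. The same applies to $F_{b_4}\setminus F_{b_3}$. The values $|I|$ and $\mu(I)$ follow from the stored sums by $O(q)$ subtractions.

It remains to update the colours for the next phase. Take $\beta$ slightly smaller than $\beta_1$. The red lines outside $F_b(\beta)$ and the blue lines inside it are equally numerous. By (3.1), one of these two sets contains only marked lines, so both have at most $2q$ elements. At $\beta_1$ itself, at most one intersection has position $b$.

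We reinsert the marked lines. Then, as long as the last red line follows the first blue line in the order at $\beta_1$, we exchange their colours. Each exchange corrects two lines, so at most $2q+1$ exchanges are needed.

A phase thus takes $O(q\log^2m)$ time, and the storage is reused for successive values of $t$. □

## 4. The signs of many polynomials

Let $a$ be a fixed positive integer. An integer is *$a$-bounded* if its absolute value is at most $2^{aL}$, and an integer vector is $a$-bounded if its entries are. A polynomial is $a$-bounded if it has degree at most $a$ and $a$-bounded integer coefficients.

All polynomials in this section have $N$ variables, where $1\le N\le L/\ell^3$. They are known in advance, and the argument $v$ is supplied later. Implied constants depend on $a$ only. Note that a bound $2^{O(N\ell)}$ absorbs any fixed power of $L$.

### 4.1. Evaluation

The first proposition is a packed form of the method of Kedlaya and Umans (2011). Its query time does not depend on the number of monomials.

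**Proposition 4.** *Let $Q_1,\dots,Q_s$ be $a$-bounded polynomials, with $s\le L/\ell$. After preprocessing, all the values $Q_j(v)$ at an $a$-bounded vector $v$ can be computed in $O(L)$ time. The preprocessing takes $2^{O(N\ell)}$ time, plus $O(n^{1/3})$ time for tables that depend only on $n$ and $a$.*

**Proof.** All the values are bounded in absolute value by some $Z=2^{O(L)}$. By Chebyshev's estimates, the primes up to a suitable constant multiple of $L$ have a product $\Pi$ with $2Z<\Pi=2^{O(L)}$, and there are $O(L/\ell)$ of them.

Choose a power of two $w=O(L/\ell)$ that is at least $L/\ell$ and at least the number of these primes. A *row* consists of $w$ fields of $\ell+O(1)$ bits each, and occupies $O(1)$ words. Unused rows and fields are zero.

An array of $w$ rows can be transposed in $O(w\log w)=O(L)$ time (Eklundh, 1972). Number the rows and fields from zero. For each $t<\log_2w$, exchange the entries $(i,j+2^t)$ and $(i+2^t,j)$ for all $i,j$ whose bit $t$ is zero. For fixed $t$ and $i$, this takes a constant number of shifts and maskings.

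The evaluation has three steps.

1. By cutting the binary expansion of $v_i+2^{aL}$ into pieces of at most $L/4$ bits, write $v_i$ as a sum of $O(1)$ members of a fixed set of $O(2^{L/4})$ integers. A table gives, for each member, the row of its residues modulo the primes. Adding these rows gives a row whose field for the prime $p$ is congruent to $v_i$ modulo $p$. The fields are chosen wide enough to prevent overflow.

2. Transpose. The row for $p$ now has $O(N\ell)$ significant bits and determines $v$ modulo $p$. Use it as an index into a table for $p$, which returns the row of residues of $Q_1(v),\dots,Q_s(v)$. Transpose again.

3. Row $j$ now holds the residues $\rho_p$ of $Q_j(v)$. By the Chinese remainder theorem, $Q_j(v)\equiv\sum_pc_p\rho_p\pmod\Pi$ for fixed integers $c_p$. Cut the row between fields into $O(1)$ pieces of at most $L/4$ bits, and look up the contribution of each piece. Add the contributions and reduce to $(-\Pi/2,\Pi/2]$. The result is $Q_j(v)$.

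Each step takes $O(L)$ time. The tables of Steps 1 and 3 are filled in $2^{L/4}L^{O(1)}=O(n^{1/3})$ time. Those of Step 2 are filled by direct evaluation in $2^{O(N\ell)}$ time. □

### 4.2. Prediction

We use the following result (Basu et al., 2006, Theorem 13.22). For $s\ge2$ integer polynomials of bounded degree in $N$ variables, with coefficients of $\tau$ bits, the number of sign vectors attained on $\mathbb R^N$ is $s^{O(N)}$, and they can be listed in $s^{O(N)}\tau^{O(1)}$ bit operations. Here and below, signs take values in $\{-1,0,1\}$.

**Proposition 5.** *Let $Q_1,\dots,Q_s$ be $a$-bounded polynomials, with $s\le L^a$. Let $\Gamma$ be a set of at most $L^a$ integers, all $a$-bounded. Let $\chi$ be a function on $\mathbb R$, given by a table, that is constant on each component of $\mathbb R\setminus\Gamma$. Let $1/(a\ell)\le\epsilon<1$.*

*In $2^{O(N\ell)}$ time, apart from the common tables of Proposition 4, one can prepare a list of strings with the following property. For every $a$-bounded $v$, one can find in $O(L)$ time a pointer to a string in the list that differs from*

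$$\big(\chi(Q_1(v)),\dots,\chi(Q_s(v))\big) \tag{4.1}$$

*in at most $\epsilon s$ places.*

**Proof.** The string (4.1) is determined by the signs of the polynomials $Q_j-\gamma$, $\gamma\in\Gamma$. Hence the set $\mathcal F$ of strings that arise from $v\in\mathbb R^N$ has $2^{O(N\ell)}$ elements, and it can be listed in $2^{O(N\ell)}$ time. This is our list.

We construct an $\epsilon$-net (cf. Haussler and Welzl, 1987). Call two strings *distant* if they differ in more than $\epsilon s$ places. By averaging, in any nonempty collection of distant pairs, more than a fraction $\epsilon$ differ at one common index. Choosing indices greedily, we obtain a set $R$ with

$$|R|=O(1+\epsilon^{-1}\log|\mathcal F|)=O(N\ell^2)=O(L/\ell)$$

such that no distant pair in $\mathcal F$ agrees on $R$.

Encode the values of $\chi$ with $O(\ell)$ bits each. The restriction of a string to $R$ then occupies $O(1)$ words. Sort $\mathcal F$ by these restrictions. All of this takes $2^{O(N\ell)}$ time.

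Given $v$, compute $Q_j(v)$ for $j\in R$ by $O(1)$ applications of Proposition 4. Locate each value in $\Gamma$ by binary search, in $O(\ell)$ time per value. This yields the restriction of (4.1) to $R$. A binary search of $O(N\ell)$ steps finds a member of $\mathcal F$ with the same restriction. Since (4.1) itself belongs to $\mathcal F$, the two strings are not distant. □

We call one application of Proposition 5 a *prediction*.

### 4.3. Certification

A prediction has few errors, but we do not know where they are. We isolate them by testing groups of indices together, in the spirit of Dorfman (1943). The test of a group is a sum of squares, so the outcomes of these tests can be predicted in turn.

**Proposition 6.** *There is a constant $\delta=\delta(a)>0$ for which the following holds. Let $P_1,\dots,P_M$ be $a$-bounded polynomials, with $M\le L^a$ and $N\le\delta L/\ell^3$. In $O(n^{1/3})$ time one can construct a decision tree that leads every $a$-bounded vector $v$, in $O(L\ell^2)$ time, to a leaf labelled with the signs of $P_1(v),\dots,P_M(v)$.*

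**Proof.** We first describe a procedure that determines the signs with $O(\ell^2)$ predictions, and then tabulate it. Put

$$d=\lceil\log_2M\rceil+3,\qquad \epsilon=\frac1{12d},\qquad \eta=4^{2-d}.$$

Let $Z=2^{O(L)}$ be a power of two that bounds every $|P_j(v)|$ for $a$-bounded $v$. Let $\Gamma$ consist of the numbers in $[-Z,Z]$ of the form $i2^k$, with integers $|i|<2^d$ and $k\ge0$. Then $d=O(\ell)$ and $|\Gamma|=L^{O(1)}$. Let $\chi$ round towards zero to an element of $\Gamma$. For integers $|z|\le Z$ we have

$$|z-\chi(z)|\le2^{1-d}|\chi(z)| . \tag{4.2}$$

*One round.* Let $J\neq\emptyset$ be the set of indices whose signs are still unknown. Predict the values $\chi(P_j(v))$, $j\in J$, and denote the predicted values by $z_j$. Let $\omega_j$ be the largest power of two not exceeding $\max(1,|z_j|)$, and define the nonnegative polynomial

$$f_j=(P_j-z_j)^2/\omega_j^2 .$$

It has two properties.

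(i) If $z_j=\chi(P_j(v))$, then $f_j(v)\le\eta$. This follows from (4.2) and $|z_j|\le2\omega_j$.

(ii) If $f_j(v)<1$, then $P_j(v)$ has the sign of $z_j$. For $z_j\ne0$ this holds because $|P_j(v)-z_j|<|z_j|$. For $z_j=0$ it holds because $P_j(v)$ is an integer of absolute value less than one.

Put $H=\lceil\log_2|J|\rceil\le d-3$. Place the indices of $J$ at distinct leaves of a complete binary tree of height $H$, leaving the other leaves empty. Some indices will be *postponed* to the next round. For a node $\nu$, let $\Sigma_\nu$ be the sum of $f_j$ over the indices in its subtree that have not been postponed so far. A node of height $t$ is *bad* if

$$\Sigma_\nu(v)>2^t\eta .$$

For $t=1,\dots,H$ in turn, predict which nodes of height $t$ are bad, and postpone all indices below the nodes that are predicted to be bad. Proposition 5 applies with a larger constant that depends only on $a$. Indeed, after multiplication by $4^dZ^2$, the polynomials $\Sigma_\nu$ have degree at most $2a$ and integer coefficients of $O(L)$ bits, and the threshold is an integer of $O(L)$ bits.

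We claim that

$$\text{after step } t \text{, at most } \epsilon2^{H-t} \text{ nodes of height } t \text{ are bad.} \tag{4.3}$$

For $t=0$ this follows from (i). For $t\ge1$, a node predicted to be bad has $\Sigma_\nu=0$ after the step, and the other nodes of height $t$ are unchanged. A node that is still bad was therefore predicted wrongly, and (4.3) follows from Proposition 5.

Next we count the postponed indices. Just before step $t$, every bad node of height $t$ has a bad child. By (4.3) for $t-1$, there are at most $2\epsilon2^{H-t}$ such nodes. Including the errors of the prediction, at most $3\epsilon2^{H-t}$ nodes are predicted to be bad. Step $t$ thus postpones at most $3\epsilon2^H$ indices, and the whole round postpones at most

$$3\epsilon H2^H\le6\epsilon d\,|J|=|J|/2 .$$

For $t=H$, (4.3) shows that the root is not bad, since $\epsilon<1$. Every index that has not been postponed therefore satisfies

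$$f_j(v)\le2^H\eta\le2^{1-d}<1 .$$

By (ii), its sign is that of $z_j$. So a round determines at least half of the remaining signs with certainty. There are at most $d$ rounds, with at most $d$ predictions in each.

*Tabulation.* The procedure uses $v$ only through predictions. The set $J$, the numbers $z_j$, the postponed indices and the polynomials of the next prediction are all determined by the strings returned earlier.

We therefore build a decision tree with one node for each sequence of returned strings. An internal node stores the tables for its prediction and has one child for each string in its list. A leaf stores the resulting signs. A branch that is unfinished at depth $d^2$ is followed by no $a$-bounded $v$, so we end it there with an arbitrary label.

Each node has $2^{O(N\ell)}$ children and takes $2^{O(N\ell)}$ time to prepare. The whole tree takes $2^{O(N\ell^3)}$ time, with a constant in the exponent that depends only on $a$. For small enough $\delta$ this is $O(n^{1/3})$. The common tables of Proposition 4 are built once.

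For a given $v$, we only perform the predictions along one branch and follow the pointers. The time is $O(Ld^2)=O(L\ell^2)$. □

## 5. The exact algorithm

### 5.1. Small subproblems

**Proposition 7.** *Under the assumptions of Theorem 1, there is an integer $g=\Theta(L/\ell^3)$ such that the following holds after $O(n)$ preprocessing time. Given a reported pair $(I,E)$ with $0\le h-|I|\le|E|\le g$, one can find in $O(L\ell^2)$ time a set $T$ that minimizes $\mathrm{RSS}(I\cup T)$ among the windows of $E$ of size $h-|I|$.*

**Proof.** Write $m=|E|$ and $u=h-|I|$, and number the elements of $E$ from 1 to $m$. The case $m\le1$ is trivial. Otherwise we apply Proposition 6 twice.

The first family of polynomials has the $2m$ perturbed coordinates as its variables. It consists of all

$$X_i-X_j\qquad\text{and}\qquad (Y_i-Y_j)(X_{i'}-X_{j'})-(Y_{i'}-Y_{j'})(X_i-X_j).$$

Their signs determine the order at $-\infty$. They also determine the order, including ties, of the intersection abscissae $(Y_i-Y_j)/(X_i-X_j)$. Hence they determine all orders of $E$, and so the list $\mathcal W$ of its windows of size $u$. This list has at most $m^3$ members.

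The second family depends on $\mathcal W$. Its $2m+5$ variables are the original coordinates of the observations in $E$ and the entries of $\mu(I)$. For $T\in\mathcal W$, the quantities $V_x,V_{xy},V_y$ of $I\cup T$ are polynomials of degree at most two in these variables. By (2.1), $h\,\mathrm{RSS}(I\cup T)=A_T/B_T$, where

$$(A_T,B_T)=(V_xV_y-V_{xy}^2,\ V_x)\qquad\text{or}\qquad (A_T,B_T)=(V_y,\ 1),$$

according as $V_x>0$ or $V_x=0$. The family contains $V_x$ for every $T\in\mathcal W$, and all four versions of $A_TB_{T'}-A_{T'}B_T$ for every $T,T'\in\mathcal W$. Its signs determine all comparisons between the residual sums of squares, and hence a best $T$.

For $m\le L$, both families have $O(L^6)$ members of degree at most six. Their coefficients and arguments are integers of magnitude $n^{O(1)}$. Thus Proposition 6 applies with a constant $a$ that depends only on $c$, provided that

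$$m\le g:=\big\lfloor(\delta(a)L/\ell^3-5)/2\big\rfloor .$$

For every $2\le m\le g$, build the tree of the first family. For each of its leaves and each $u\le m$, compute $\mathcal W$ from the label and build the tree of the second family. At each leaf of a second tree, store a best $T$. A label that fails to define the required orders belongs to a leaf that no input reaches, and is ignored.

This takes $n^{2/3}L^{O(1)}=O(n)$ time. A given pair is handled by descending two trees. □

### 5.2. The complete algorithm

Put $q_1=L^3$ and $q_2=\lfloor g/26\rfloor$.

**Algorithm.**

1. Compute the perturbed lines and the tables of Proposition 7.

2. Apply Proposition 3 to all $n$ lines, with $u=h$ and $q=q_1$. Whenever it reports a pair $(I_1,E_1)$ with $0\le h-|I_1|\le|E_1|$, carry out Step 3.

3. Apply Proposition 3 to $E_1$, with $u=h-|I_1|$ and $q=q_2$. Whenever it reports a pair $(I_2,E_2)$ with $0\le h-|I_1|-|I_2|\le|E_2|$, carry out Step 4.

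4. Apply Proposition 7 to $(I_1\cup I_2,E_2)$, obtaining $T$. Compute $\mu(I_1)+\mu(I_2)+\mu(T)$, and from it the LS fit and the RSS of $I_1\cup I_2\cup T$. Keep this fit if its RSS is the smallest so far.

The output is the last fit kept.

**Proof of Theorem 1.** Every set fitted in Step 4 consists of $h$ distinct observations. By Proposition 2, some window $W$ is a minimizing $h$-sample. It is covered by a pair $(I_1,E_1)$ of Step 2. The set $W\cap E_1$ is a window of $E_1$ of size $h-|I_1|$, so it is covered by a pair $(I_2,E_2)$ of Step 3. Then

$$W=I_1\cup I_2\cup(W\cap E_2),$$

and $W\cap E_2$ is among the windows over which Step 4 minimizes. The algorithm therefore fits a minimizing $h$-sample, and its output is an LTS estimate.

For the running time, put $\Phi=n(n-h+L^3)$. Step 1 takes $O(n)$ time. Step 2 reports $O(\Phi/q_1^2)$ pairs in time

$$O(\Phi L^2/q_1)=O(\Phi/L).$$

Since $|E_1|\le26q_1$ and $\log q_1=O(\ell)$, each execution of Step 3 reports $O(q_1^2/q_2^2)$ pairs in $O(q_1^2\ell^2/q_2)$ time. Each execution of Step 4 takes $O(L\ell^2)$ time. As $q_2=\Theta(L/\ell^3)$, Steps 3 and 4 take altogether

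$$O\!\left(\frac{\Phi}{q_2^2}\,\big(q_2\ell^2+L\ell^2\big)\right)=O\!\left(\frac{\Phi\,\ell^8}{L}\right),$$

which is (1.3).

Each pair is processed as soon as it is reported. The memory thus holds only the tables, one sweep of Step 2 and one sweep of Step 3, which need $O(n)$ words. □

## 6. Concluding remarks

Theorem 1 is an asymptotic result. The subproblems become large enough to be useful only for enormous $n$, and we have not implemented the algorithm or tried to optimize the power of $\log\log n$.

The assumption of bounded integer data is essential to Section 4. Proposition 4 needs residues, and Proposition 6 uses the fact that a nonzero value has only $O(\log n)$ possible binary orders of magnitude. We make no claim for arbitrary real data with unit-cost arithmetic. Nor do we obtain a bound $O(n^{2-\epsilon})$ when $h\approx n/2$.

We have treated the model with intercept because the model without it is already easier. There, the $h$ smallest absolute residuals change only along a single level of the $2n$ lines $\pm(y_i-\beta x_i)$. For data in general position, the sweep of Edelsbrunner and Welzl (1986) and the bound of Dey (1998) give $O(n^{4/3}\log^2n)$ time.

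## References

Agulló, J., New algorithms for computing the least trimmed squares regression estimator, *Comput. Statist. Data Anal.* **36** (2001) 425–439.

Alman, J. and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783 (2026).

Alon, N. and E. Győri, The number of small semispaces of a finite set of points in the plane, *J. Combin. Theory Ser. A* **41** (1986) 154–157.

Baran, I., E.D. Demaine and M. Pătraşcu, Subquadratic algorithms for 3SUM, *Algorithmica* **50** (2008) 584–596.

Basu, S., R. Pollack and M.-F. Roy, *Algorithms in real algebraic geometry*, 2nd ed. (Springer, Berlin, 2006).

Chan, T.M., More logarithmic-factor speedups for 3SUM, (median,+)-convolution, and some geometric 3SUM-hard problems, *ACM Trans. Algorithms* **16** (2020) Article 7.

Chan, T.M. and D.W. Zheng, Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees, in: *Proc. 33rd ACM–SIAM Symposium on Discrete Algorithms* (2022) 190–210.

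Chazelle, B., Cutting hyperplanes for divide-and-conquer, *Discrete Comput. Geom.* **9** (1993) 145–158.

Dey, T.K., Improved bounds for planar k-sets and related problems, *Discrete Comput. Geom.* **19** (1998) 373–382.

Dorfman, R., The detection of defective members of large populations, *Ann. Math. Statist.* **14** (1943) 436–440.

Dutta, S., A. Polak and J. Schmidt, Fine-grained complexity of finding collinear points and arithmetic progressions, arXiv:2612.35694 (2026).

Edelsbrunner, H. and E. Welzl, Constructing belts in two-dimensional arrangements with applications, *SIAM J. Comput.* **15** (1986) 271–284.

Eklundh, J.O., A fast computer method for matrix transposing, *IEEE Trans. Comput.* **C-21** (1972) 801–803.

Emiris, I.Z. and J.F. Canny, A general approach to removing degeneracies, *SIAM J. Comput.* **24** (1995) 650–664.

Everett, H., J.-M. Robert and M. van Kreveld, An optimal algorithm for the (≤k)-levels, with applications to separation and transversal problems, *Internat. J. Comput. Geom. Appl.* **6** (1996) 247–261.

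Fredman, M.L., New bounds on the complexity of the shortest path problem, *SIAM J. Comput.* **5** (1976) 83–89.

Haussler, D. and E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.* **2** (1987) 127–151.

Hössjer, O., Exact computation of the least trimmed squares estimate in simple linear regression, *Comput. Statist. Data Anal.* **19** (1995) 265–282.

Kane, D.M., S. Lovett and S. Moran, Near-optimal linear decision trees for k-SUM and related problems, *J. ACM* **66** (2019) Article 16.

Kedlaya, K.S. and C. Umans, Fast polynomial factorization and modular composition, *SIAM J. Comput.* **40** (2011) 1767–1802.

Klouda, K., An exact polynomial time algorithm for computing the least trimmed squares estimate, *Comput. Statist. Data Anal.* **84** (2015) 27–40.

Li, L.M., An algorithm for computing exact least-trimmed squares estimate of simple linear regression with constraints, *Comput. Statist. Data Anal.* **48** (2005) 717–734.

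Meng, X., A. Gómez and R. Mazumder, Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements, arXiv:2604.11584 (2026).

Mount, D.M., N.S. Netanyahu, C.D. Piatko, R. Silverman and A.Y. Wu, On the least trimmed squares estimator, *Algorithmica* **69** (2014) 148–183.

Mount, D.M., N.S. Netanyahu, C.D. Piatko, A.Y. Wu and R. Silverman, A practical approximation algorithm for the LTS estimator, *Comput. Statist. Data Anal.* **99** (2016) 148–170.

Overmars, M.H. and J. van Leeuwen, Maintenance of configurations in the plane, *J. Comput. System Sci.* **23** (1981) 166–204.

Rousseeuw, P.J., Least median of squares regression, *J. Amer. Statist. Assoc.* **79** (1984) 871–880.

Rousseeuw, P.J. and K. Van Driessen, Computing LTS regression for large data sets, *Data Min. Knowl. Discov.* **12** (2006) 29–45.
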